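# Nearly Optimal Asynchronous Decisions in Sequential Multiple Testing with Arbitrarily Many Streams and Unknown Effect Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ independent data streams, each generating i.i.d. observations from a common exponential family with its own unknown parameter. The same two disjoint, compact hypotheses are tested in every stream, under bounds $\alpha$ and $\beta$ on the familywise error rates. Decisions may be made at different times, using the data of all streams. We construct a procedure whose expected decision time is minimal to first order as $\alpha,\beta\to0$, among procedures that treat the streams symmetrically. This holds in every stream, under every parameter vector, and uniformly in $K$. When $\alpha=\beta$ is below a fixed negative power of $\log K$, the excess over the minimum is $O(\log\log(K/\alpha))$. The minimum is obtained by replacing the Bonferroni factor $K$ with a Hellinger modulus of the empirical distribution of the parameters. In contrast to the theory for fixed $K$, pooling the streams can give first-order gains without any prior information, by a factor of four in a Gaussian example.

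## 1. Introduction

In genomics, drug safety surveillance and sensor networks, thousands of hypotheses may be tested on data that accumulate over time. The effect sizes are unknown and differ from stream to stream, and each decision is useful as soon as it is made.

Such problems have been studied in several setups. *Synchronous* procedures make all decisions at once (De and Baron, 2012; Song and Fellouris, 2017, 2019). Other procedures stop each stream at its own decision time (Bartroff and Song, 2014), and they are called *decentralized* when each decision uses only the data of its own stream. Xing and Fellouris (2023) introduced a formulation that contains all of these, in which decisions are asynchronous and every stream remains observable. For a fixed number of streams $K$, they found a procedure that is first-order optimal in every stream and under every parameter vector as the error rates vanish. Their results also imply that, without prior information on the number of signals, a decentralized procedure is already optimal.

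That theory neglects $\log K$ relative to $|\log\alpha|$ and $|\log\beta|$, so it does not register the cost of multiplicity. The second-order theory of Liu and Song (2026) also keeps $K$ fixed, and concerns synchronous tests of simple hypotheses. For large $K$, Malloy and Nowak (2014) and Xing and Fellouris (2022) prove optimality among decentralized procedures, and the latter leave the centralized problem open. Wang, Gang and Sun (2017) use a mixture model and error metrics of false discovery type.

In this paper we

1. propose a procedure that estimates, separately for each parameter value, the multiplicity correction that is needed;
2. bound its excess decision time over the best symmetric procedure, non-asymptotically and for every stream, parameter vector and $K$ (Theorem 5.1);
3. identify the optimal decision time (Theorem 5.2);
4. determine when decentralized procedures remain optimal for large $K$ (Theorem 5.3).

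These results concern i.i.d. exponential family observations and disjoint, compact hypotheses. They extend to prior bounds on the number of signals that are not nearly tight and, for random parameters, to temporally dependent data.

The principle is the following. Before a stream is declared a noise, every alternative value $\vartheta$ must be excluded for it. This exclusion can be wrong only in streams whose parameter is $\vartheta$. The relevant multiplicity is therefore the number of streams that *could* have parameters near $\vartheta$, given the pooled data. We show that this correction is both sufficient and necessary.

Several ingredients have precedents.

- Estimated Bonferroni factors appear in Hochberg and Benjamini (1990). Zrnic and Fithian (2022) restrict a simultaneous correction to plausible targets.
- Optimizing over a confidence set for a mixing distribution follows Ignatiadis and Wager (2019). Our analysis of that set uses the techniques of Ghosal and van der Vaart (2001) and Zhang (2009).
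- The Hellinger modulus is due to Donoho and Liu (1991).
- The best symmetric procedure is a classical benchmark in compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Weinstein (2021) extends it to multiple testing, and notes that its attainability is unclear beyond compound problems.

The main technical step is Lemma C.1, which converts closeness of two mixtures into closeness of unordered samples generated from *fixed* parameters. A related comparison, between permutation mixtures and i.i.d. mixtures, is made by Han and Niles-Weed (2024).

Section 2 formulates the problem. Sections 3 and 4 introduce and analyze the procedure, and Section 5 establishes its optimality. Section 6 contains the extensions and Section 7 concludes. The proofs are in Appendices A–E.

We write $[K]=\{1,\dots,K\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the single-stream model, the two hypotheses and the design constant $c_0$ of Section 3. In particular, they never depend on $K$, $\alpha$, $\beta$ or the parameter vector.

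## 2. Problem formulation

There are $K\ge2$ independent streams $X_k=\{X_k(n),n\in\mathbb N\}$. Stream $k$ has distribution $\mathrm P_{\theta_k}$, where $\theta_k\in\Theta=\Theta^0\cup\Theta^1$. It is a *noise* if $\theta_k\in\Theta^0$ and a *signal* if $\theta_k\in\Theta^1$. The vector $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ is deterministic and unknown.

Let $\mathcal F(n)$ be generated by the first $n$ observations of all streams and an independent randomization. A *procedure* specifies, for each $k$, an almost surely finite $\{\mathcal F(n)\}$-stopping time $T_k$ and an $\mathcal F(T_k)$-measurable decision $D_k\in\{0,1\}$. Throughout, $\alpha,\beta\in(0,1/4]$. The family $\Delta(\alpha,\beta)$ consists of the procedures that satisfy, for all $\boldsymbol\theta\in\Theta^K$,

$$
\mathrm P_{\boldsymbol\theta}(\exists k:\theta_k\in\Theta^0,\ D_k=1)\le\alpha,\qquad
\mathrm P_{\boldsymbol\theta}(\exists k:\theta_k\in\Theta^1,\ D_k=0)\le\beta. \tag{2.1}
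$$

A procedure is *symmetric* if permuting the streams permutes the pairs $(T_k,D_k)$ in the same way, in conditional distribution given the data. Our benchmark is

$$
\mathcal L_k(\boldsymbol\theta)=\inf\{\mathrm E_{\boldsymbol\theta}[T_k]:\ (\mathbf T,\mathbf D)\in\Delta(\alpha,\beta)\text{ is symmetric}\}. \tag{2.2}
$$

A competitor in (2.2) may be tailored to $\boldsymbol\theta$ and to the value $\theta_k$. Symmetry only prevents it from spending the whole error budget on the *index* $k$. A uniformly random relabeling makes any procedure symmetric. Hence (2.2) is also the infimum, over all of $\Delta(\alpha,\beta)$, of the expected decision time of that stream averaged over the labelings of the streams.

The goal is to approach (2.2) with a single procedure, for all $k$, $\boldsymbol\theta$ and $K$.

### 2.1. Distributional assumptions

Under $\mathrm P_\theta$, the observations are i.i.d. from a minimal exponential family on $\mathbb R^p$. If $S(n)$ is the sum of the first $n$ observations, their joint density is

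$$
f_{n,\theta}=\exp\{\theta\cdot S(n)-n\psi(\theta)\}. \tag{2.3}
$$

The sets $\Theta^0,\Theta^1$ are nonempty, disjoint, compact subsets of the interior of the natural parameter space.

Let $Z_{\theta,\vartheta}(n)=\log(f_{n,\theta}/f_{n,\vartheta})$, with $Z_{\theta,\vartheta}(0)=0$. There are $c_1>0$ and $\kappa\in(0,1]$ such that, for all $\theta\in\Theta$, $n\ge1$ and $x,t\ge0$,

$$
\mathrm P_\theta\big(|S(n)|>c_1(n+x)\big)\le e^{-x}, \tag{2.4}
$$

and, when $\theta$ and $\vartheta$ belong to opposite hypotheses,

$$
\mathrm P_\theta\big(Z_{\theta,\vartheta}(t+n)-Z_{\theta,\vartheta}(t)\le\kappa n\big)\le c_1e^{-\kappa n}. \tag{2.5}
$$

Both are Chernoff bounds. Indeed, by compactness, $|S(1)|$ has a uniformly bounded exponential moment, and $\mathrm E_\theta[e^{-Z_{\theta,\vartheta}(1)/2}]\le1-c$. Since $\psi$ is Lipschitz on $\Theta$, we also have, for all $\theta,\vartheta\in\Theta$,

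$$
|Z_{\theta,\vartheta}(n)|\le|\theta-\vartheta|\,(|S(n)|+Cn). \tag{2.6}
$$

### 2.2. Notations

Let $I(\theta,\vartheta)=\mathrm E_\theta[Z_{\theta,\vartheta}(1)]$. For probability measures $G,H$ on $\Theta$, set

$$
f_{n,H}=\int f_{n,\theta}\,H(d\theta),\qquad h_n^2(G,H)=\frac12\int\big(\sqrt{f_{n,G}}-\sqrt{f_{n,H}}\big)^2 .
$$

Integrals of densities are taken against the dominating measure. Recall that $h_n$ satisfies the triangle inequality, and that $h_n^2$ is jointly convex, non-decreasing in $n$, and at most the total variation distance.

For a level $\gamma\in\{\alpha,\beta\}$ and $\vartheta\in\Theta^i$, set

$$
L_\gamma=\log(K/\gamma)>2,\qquad U_\gamma(\vartheta)=\{\theta\in\Theta^i:|\theta-\vartheta|\le1/L_\gamma\}.
$$

## 3. The proposed sequential multiple testing procedure

### 3.1. A decentralized procedure

The evidence in stream $k$ against the value $\vartheta$ is the generalized log-likelihood ratio (Schwarz, 1962),

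$$
\lambda_k(n,\vartheta)=\max_{\theta\in\Theta}\log\frac{f_{n,\theta}(X_k)}{f_{n,\vartheta}(X_k)}.
$$

The Bonferroni procedure $\tilde\chi$ declares stream $k$ a noise once

$$
\lambda_k(n,\vartheta)\ge\log(K/\beta)+c_0\log(n+L_\beta)\quad\text{for all }\vartheta\in\Theta^1,
$$

where $c_0$ is a constant. It declares a signal by the same rule with $\Theta^0$ and $\alpha$.

### 3.2. The proposed procedure

We replace $K$ by an estimate that depends on $\vartheta$. Let $\ell_n(H)=\sum_{k}\log f_{n,H}(X_k)$, and define

$$
\mathcal G_\gamma(n)=\Big\{H:\ \ell_n(H)\ge\max_F\ell_n(F)-c_0(n+L_\gamma)^{p+1}\Big\},
$$

$$
\hat m_\gamma(n,\vartheta)=1\vee\max_{H\in\mathcal G_\gamma(n)}K\,H(U_\gamma(\vartheta)),
$$

where $F$ and $H$ range over the probability measures on $\Theta$. The convex set $\mathcal G_\gamma(n)$ is a confidence set for the empirical distribution of the parameters. Thus $\hat m_\gamma(n,\vartheta)$ is an upper confidence bound on the number of streams with parameter near $\vartheta$.

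Set

$$
\begin{aligned}
\hat T_{k,0}&=\inf\big\{n:\ \lambda_k(n,\vartheta)\ge\log(\hat m_\beta(n,\vartheta)/\beta)+c_0\log(n+L_\beta)\ \ \forall\vartheta\in\Theta^1\big\},\\
\hat T_{k,1}&=\inf\big\{n:\ \lambda_k(n,\vartheta)\ge\log(\hat m_\alpha(n,\vartheta)/\alpha)+c_0\log(n+L_\alpha)\ \ \forall\vartheta\in\Theta^0\big\}.
\end{aligned}
$$

These times are measurable, since $\hat m_\gamma$ is upper semicontinuous in the data and $\vartheta$ jointly. The proposed procedure $\hat\chi$ decides in stream $k$ at time $\hat T_k=\hat T_{k,0}\wedge\hat T_{k,1}$, and declares a signal if $\hat T_k=\hat T_{k,1}$. It is symmetric, and it never decides later than $\tilde\chi$.

## 4. Analysis

### 4.1. Error control

**Proposition 4.1.** *If $c_0$ exceeds a constant that depends only on the model and the hypotheses, then $\hat\chi$ and $\tilde\chi$ belong to $\Delta(\alpha,\beta)$ for all $K,\alpha,\beta$.*

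*Proof.* See Appendix B. ∎

From now on, we fix such a $c_0$.

### 4.2. Decision times

Fix $\boldsymbol\theta$ and a stream $k$. We state all results for a noise, $\theta:=\theta_k\in\Theta^0$. *They hold for a signal after interchanging $\Theta^0$ with $\Theta^1$ and $\alpha$ with $\beta$.*

Write $L=L_\beta$ and $U=U_\beta$, and let $Z(n,\vartheta)=Z_{\theta,\vartheta}(n)$ be computed from stream $k$. Let $G$ be the empirical distribution of $\theta_j$, $j\ne k$. The *effective multiplicity* of $\vartheta$ at time $n$ is

$$
m(n,\vartheta)=1\vee\sup\big\{K\,H(U(\vartheta)):\ K\,h_n^2(H,G)\le1\big\}. \tag{4.1}
$$

It lies in $[1,K]$ and is non-increasing in $n$. It defines an oracle stopping time and a deterministic counterpart:

$$
\begin{aligned}
\tau&=\inf\{n\ge1:\ Z(n,\vartheta)\ge\log(m(n,\vartheta)/\beta)\ \ \forall\vartheta\in\Theta^1\},\\
N&=\min\{n\ge1:\ nI(\theta,\vartheta)\ge\log(m(n,\vartheta)/\beta)\ \ \forall\vartheta\in\Theta^1\}.
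\end{aligned} \tag{4.2}
$$

**Proposition 4.2.** *We have*

$$
\mathrm E_{\boldsymbol\theta}[\hat T_k]\le\mathrm E_\theta[\tau]+C\log L, \tag{4.3}
$$

$$
cL\le\mathrm E_\theta[\tau]\le N+C\sqrt L. \tag{4.4}
$$

*Proof.* See Appendix B. ∎

## 5. Optimality

We start with lower bounds that apply to every symmetric procedure.

**Lemma 5.1.** *We have*

$$
\mathcal L_k(\boldsymbol\theta)\ge\mathrm E_\theta[\tau]-C\log L-C\big(\alpha+\beta^{1/(2p+4)}\big)L, \tag{5.1}
$$

$$
\mathcal L_k(\boldsymbol\theta)\ge\big(1-\alpha-\sqrt{2\beta}\big)N-C\sqrt{L\log L}. \tag{5.2}
$$

*Proof.* See Appendix C. ∎

**Theorem 5.1.** *Suppose that the assumptions of Section 2.1 hold. For all $K\ge2$, $\alpha,\beta\le1/4$, $\boldsymbol\theta\in\Theta^K$ and every noise $k$,*

$$
0\le\mathrm E_{\boldsymbol\theta}[\hat T_k]-\mathcal L_k(\boldsymbol\theta)\le C\log\log\frac K\beta+C\big(\alpha+\beta^{1/(2p+4)}\big)\log\frac K\beta. \tag{5.3}
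$$

*The same holds for every signal with $\alpha$ and $\beta$ interchanged. Moreover:*

*(i) As $\alpha,\beta\to0$ at arbitrary rates,*

$$
\sup_{K\ge2}\ \sup_{\boldsymbol\theta\in\Theta^K}\ \max_{k\in[K]}\ \frac{\mathrm E_{\boldsymbol\theta}[\hat T_k]}{\mathcal L_k(\boldsymbol\theta)}\to1 .
$$

*(ii) If $\alpha=\beta\le(\log K)^{-2p-4}$, then for all $\boldsymbol\theta$ and $k$,*

$$
\mathrm E_{\boldsymbol\theta}[\hat T_k]\le\mathcal L_k(\boldsymbol\theta)+C\log\log(K/\alpha).
$$

*Proof.* Proposition 4.1, (4.3) and (5.1) give (5.3). By (4.4) and (5.1), $\mathcal L_k(\boldsymbol\theta)\ge cL$ for small $\alpha,\beta$. Since $L\ge|\log\beta|\to\infty$, this gives (i). In case (ii), the last term of (5.3) is bounded. ∎

An iterated logarithm is the familiar price of an unknown parameter even for a single stream (Pollak, 1978). By (ii), not knowing any of the $K$ parameters also costs at most an iterated logarithm.

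**Theorem 5.2.** *In the setting of Theorem 5.1, with $N$ given by (4.2),*

$$
\big(1-\alpha-\sqrt{2\beta}\big)N-C\sqrt{L\log L}\ \le\ \mathcal L_k(\boldsymbol\theta)\ \le\ \mathrm E_{\boldsymbol\theta}[\hat T_k]\ \le\ N+C\sqrt L .
$$

*Proof.* Combine Proposition 4.2 and (5.2). ∎

By (4.4), $N\ge cL$ for large $L$. Hence $\mathcal L_k(\boldsymbol\theta)\sim N$ uniformly as $\alpha,\beta\to0$. If instead the levels are fixed and $K\to\infty$, the efficiency of $\hat\chi$ in every noise is asymptotically at least $1-\alpha-\sqrt{2\beta}$.

### 5.1. Comparison with decentralized procedures

Let $\mathcal L'(\theta)$ be the infimum in (2.2) over the procedures that apply one and the same non-randomized test to each stream separately. Let $J=\min_{\vartheta\in\Theta^1}I(\theta,\vartheta)$, and let $\Theta^*$ be the set of minimizers. Denote by $K_\delta$ the number of streams whose parameter is within distance $\delta$ of $\Theta^*$.

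**Theorem 5.3.** *As $\alpha,\beta\to0$, we have $\mathcal L'(\theta)\sim L/J$ uniformly in $K$. Suppose also that $K\to\infty$ with $|\log\beta|=O(\log K)$, along any sequence of parameter vectors with $\theta_k=\theta$ fixed. Then*

$$
\frac{\mathcal L_k(\boldsymbol\theta)}{\mathcal L'(\theta)}\to1\quad\Longleftrightarrow\quad K_\delta=K^{1-o(1)}\ \text{ for every }\delta>0 .
$$

*Proof.* See Appendix D. ∎

Thus, in this regime, pooling gives a first-order gain in a noise whenever there are at most $K^\sigma$ signals for some fixed $\sigma<1$. The sparsity need not be known. The next result shows that the size of the gain depends on the fine structure of the other effects.

**Proposition 5.1.** *Let the observations be Gaussian with mean $\theta_j$ and variance 1. Let $\Theta^0=[-1,0]$ and $\Theta^1=[\mu,1]$, where $\mu\in(0,1)$. Fix $\theta_k=\theta\in\Theta^0$, and let $K\to\infty$ and $\alpha,\beta\to0$ with $|\log\beta|=o(\log K)$.*

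*(i) Suppose that all but $K^{o(1)}$ of the other parameters lie in a fixed finite subset of $\Theta^0$. Suppose that its largest element $\theta_0$ satisfies $\theta_0\ge\theta$ and has relative frequency bounded away from zero. Then*

$$
\frac{\mathcal L_k(\boldsymbol\theta)}{\mathcal L'(\theta)}\to\frac{(\mu-\theta)^2}{2\{(\mu-\theta)^2+(\mu-\theta_0)^2\}}\in\Big[\frac14,\frac12\Big).
$$

*(ii) Suppose that the other parameters are the midpoints of $K-1$ equal subintervals of $[-1,0]$, and that $\theta\le-1/2$. Then*

$$
\liminf\frac{\mathcal L_k(\boldsymbol\theta)}{\mathcal L'(\theta)}\ge1-148\sqrt\mu .
$$

*Proof.* See Appendix D. ∎

When $\theta=\theta_0$, part (i) gives a fourfold gain. The constant reflects the detection boundary for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). The gain is at least twofold on any fixed grid, however fine. By (ii), it nearly disappears for small $\mu$ when the null effects fill an interval, because they can then be rearranged to conceal signals.

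## 6. Generalizations

### 6.1. Prior bounds on the number of signals

Prior bounds do not help a competitor unless the true number of signals is close to one of them.

**Proposition 6.1.** *Suppose that the competitors in (2.2) must satisfy (2.1) only for vectors with at least $l$ and at most $u$ signals. Let $\boldsymbol\theta$ have $s$ signals, where either $l=0$ or $s\ge l+K/L$, and either $u=K$ or $s\le u-K/L$. Then (5.3) and Theorem 5.2 remain valid at $\boldsymbol\theta$.*

*Proof.* See Appendix E. ∎

### 6.2. Temporal dependence

Now let $\Theta^0,\Theta^1\subset\mathbb R^p$ be nonempty, disjoint and compact. Assume only (2.3)–(2.5), where $\psi$ is Lipschitz and $S(n)$ is any statistic of the first $n$ observations.

An example is a finite Markov chain with a known initial state and unknown, positive transition probabilities. There $\theta$ collects the logarithms of these probabilities and $S(n)$ the transition counts. Condition (2.5) holds because the conditional Hellinger affinity over two steps is uniformly below one.

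**Theorem 6.1.** *Under these assumptions, Proposition 4.1 holds. Moreover, let $G$ be any distribution on $\Theta$, and compute the expectations in (2.2) and (5.3) with $\theta_k=\theta\in\Theta^0$ fixed and the other parameters i.i.d. from $G$. Then (5.3) holds, with $C$ independent of $\theta$ and $G$.*

*Proof.* See Appendix E. ∎

## 7. Conclusion and open problems

For i.i.d. exponential family data and disjoint, compact hypotheses, one procedure is nearly optimal among symmetric procedures in every stream and under every parameter vector, however many streams there are. The optimal time is governed by the effective multiplicity (4.1).

Our constants, including $c_0$, are not optimized, and a practical calibration remains to be developed. We have not treated nearly tight prior bounds, or fixed parameter vectors under temporal dependence. Finally, $\hat\chi$ keeps using a stream after its decision has been made, and we do not know whether this is necessary.

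## Appendix A

This appendix contains four supporting lemmas.

**Lemma A.1.** *(a) If $f,g\ge0$ are integrable and $\int(\sqrt f-\sqrt g)^2\le2$, then for bounded $w$,*

$$
\int g|w|\le2\int f|w|+4\|w\|_\infty,\qquad\Big|\int(g-f)w\Big|\le2\Big(\int(f+g)w^2\Big)^{1/2}. \tag{A.1}
$$

*(b) If $r$ is a sum of independent Bernoulli variables, then $\mathrm E[1/(r+1)]\le1\wedge(1/\mathrm E[r])$.*

*(c) If $Kh_n^2(H,G)\le\Lambda$ and $\Lambda\ge1$, then $KH(U(\vartheta))\le\Lambda\,m(n,\vartheta)$.*

*Proof.* For (a), use $g\le2f+2(\sqrt g-\sqrt f)^2$ and the Cauchy–Schwarz inequality. For (b), note that

$$
\mathrm E[1/(r+1)]=\int_0^1\mathrm E[t^r]\,dt\le\int_0^1e^{-(1-t)\mathrm E[r]}dt.
$$

For (c), convexity shows that $(1-1/\Lambda)G+H/\Lambda$ is feasible in (4.1). ∎

**Lemma A.2.** *Let $R\ge n\vee\log K$. There is a set $\mathcal N$ of probability measures on $\Theta$, with $\log|\mathcal N|\le CR^{p+1}$, such that for every $H$ some $F\in\mathcal N$ satisfies*

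$$
|\log f_{n,H}-\log f_{n,F}|\le1/K\quad\text{on }\{|S(n)|\le4c_1R\}.
$$

*Proof.* On this set every mixture density is at least $e^{-CR}$. It therefore suffices to achieve additive accuracy $e^{-C'R}$, for a suitable $C'$.

Replace $e^{\theta\cdot S(n)}$ by its Taylor polynomial of degree $D=\lceil C''R\rceil$. For large $C''$, this changes each mixture density by at most $e^{-C'R}/3$. The result is

$$
\sum_{|\mathbf j|\le D}a_{\mathbf j}(H)\frac{S(n)^{\mathbf j}}{\mathbf j!},\qquad a_{\mathbf j}(H)=\int\theta^{\mathbf j}e^{-n\psi(\theta)}H(d\theta).
$$

There are at most $(D+1)^p$ coefficients, each bounded by $e^{CR}$, and $\sum_{\mathbf j}|S(n)^{\mathbf j}|/\mathbf j!\le e^{CR}$. Divide the range of the coefficient vector into cubes of side $e^{-CR}$, with $C$ large, and select one measure from each occupied cube. ∎

**Lemma A.3.** *Let the parameters be independent with laws $G_1,\dots,G_K$, possibly point masses. Put $\bar G=K^{-1}\sum_jG_j$ and $R=n+L_\gamma$. If $c_0$ is large enough, then with probability at least $1-e^{-R}$,*

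$$
\max_j|S_j(n)|\le4c_1R,\qquad\bar G\in\mathcal G_\gamma(n),\qquad\sup_{H\in\mathcal G_\gamma(n)}Kh_n^2(H,\bar G)\le CR^{p+1}. \tag{A.2}
$$

*Hence (A.2) holds for all $n$ with probability at least $1-\gamma/K$.*

*Proof.* By (2.4), the first claim fails with probability at most $Ke^{-3R}\le e^{-2R}$.

For any $F$, independence and the inequality of arithmetic and geometric means give

$$
\mathrm E\big[e^{(\ell_n(F)-\ell_n(\bar G))/2}\big]=\prod_j\int f_{n,G_j}\sqrt{\frac{f_{n,F}}{f_{n,\bar G}}}\le\big(1-h_n^2(F,\bar G)\big)^K.
$$

Let $\Lambda=\log|\mathcal N|+2R$. By Markov's inequality, outside another event of probability at most $e^{-2R}$,

$$
\ell_n(F)-\ell_n(\bar G)\le2\Lambda-2Kh_n^2(F,\bar G)\quad\text{for all }F\in\mathcal N. \tag{A.3}
$$

Lemma A.2 now gives $\max_H\ell_n(H)\le\ell_n(\bar G)+2\Lambda+1$. This proves the second claim for large $c_0$.

Finally, let $H\in\mathcal G_\gamma(n)$ have approximant $F$. Then $\ell_n(F)\ge\ell_n(\bar G)-c_0R^{p+1}-1$, so (A.3) yields $Kh_n^2(F,\bar G)\le CR^{p+1}$. Also,

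$$
1-h_n^2(H,F)\ge e^{-1/(2K)}(1-e^{-3R})\ge1-1/K .
$$

The triangle inequality gives the third claim. ∎

**Lemma A.4.** *Let $n_1=\lceil C_1L\rceil$, where $C_1$ is a large enough constant. Then*

$$
\mathrm E[(\tau-n_1)^+]+\mathrm E[(\hat T_k-n_1)^+]\le C, \tag{A.4}
$$

*and the same bound holds for the decision time of $\tilde\chi$. Moreover, there is $C_2$ such that, for each integer $t\ge C_2\log L$, with probability at least $1-C/L$,*

$$
Z(n+t,\vartheta)-Z(n,\vartheta)\ge\kappa t/2\quad\text{for all }n\le2n_1,\ \vartheta\in\Theta^1. \tag{A.5}
$$

*Proof.* By (2.4), both $|S(n)|$ and $|S(n+t)|$ are at most $2c_1(n+t)$, except with probability $2e^{-t}$. Apply (2.5) on a $1/(n+t)$-net of $\Theta^1$, and use (2.6). For $n\ge0$ and $t\ge1$, this gives

$$
\mathrm P_\theta\Big(\min_{\vartheta\in\Theta^1}\{Z(n+t,\vartheta)-Z(n,\vartheta)\}\le\kappa t-C\Big)\le C(n+t)^pe^{-\kappa t}.
$$

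A union bound over $n\le2n_1$ proves (A.5).

For (A.4), take $n=0$, and note that $\lambda_k\ge Z$ and $m,\hat m_\beta\le K$. For $t\ge n_1$ we have $\kappa t-C\ge L+c_0\log(t+L)$. So each of the three times exceeds $t$ with probability at most $Ct^pe^{-\kappa t}$, which is summable. ∎

In the i.i.d. case, we also take $C_1$ so large that $N\le n_1$.

## Appendix B

**Proof of Proposition 4.1.** The decision times are finite by (A.4) and its counterpart for signals. We bound the type-II error rate, and the other bound follows by interchanging the hypotheses.

For a signal $i$, let $m_i=\#\{j:\theta_j\in U(\theta_i)\}$. Partition $\Theta^1$ into at most $CL^p$ sets of diameter at most $1/L$. The signals in any one set contribute at most 1 to $\sum_i1/m_i$. Hence $\sum_i1/m_i\le CL^p$.

Let $R=n+L$. By (2.6), on $\{|S_i(n)|\le4c_1R\}$ the statistic $\lambda_i(n,\theta_i)$ is within $C$ of the corresponding maximum over a $1/R$-net of $\Theta$. Likelihood ratios have mean one, so

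$$
\mathrm P_{\boldsymbol\theta}\big(\lambda_i(n,\theta_i)\ge x,\ |S_i(n)|\le4c_1R\big)\le CR^pe^{-x}.
$$

When (A.2) holds, $K\ge\hat m_\beta(n,\theta_i)\ge m_i$. Declaring $i$ a noise at time $n$ then requires $\lambda_i(n,\theta_i)\ge\log(m_i/\beta)+c_0\log R$, for either procedure. The type-II error rate is therefore at most

$$
\frac\beta K+\sum_n\sum_i\frac{C\beta\,(n+L)^{p-c_0}}{m_i}\le\frac\beta2+C\beta\sum_{n\ge1}(n+L)^{2p-c_0}.
$$

Here $C$ does not depend on $c_0$, so the bound is at most $\beta$ for large $c_0$. ∎

**Proof of Proposition 4.2.** *Proof of (4.3).* In Lemma A.3 we have $\bar G=(1-1/K)G+\delta_\theta/K$, so $h_n^2(\bar G,G)\le1/K$. By (A.2) and Lemma A.1(c), with probability at least $1-e^{-L}$,

$$
\hat m_\beta(n,\vartheta)\le C(n+L)^{p+1}m(n,\vartheta)\quad\text{for all }n,\vartheta .
$$

Take $t=\lceil C'\log L\rceil$ with $C'$ large. Suppose that the last display and (A.5) hold, and that $\tau\le n_1$. Since $m$ is non-increasing,

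$$
\lambda_k(\tau+t,\vartheta)\ge\log(m(\tau+t,\vartheta)/\beta)+\kappa t/2\quad\text{for all }\vartheta\in\Theta^1.
$$

This forces $\hat T_k\le\tau+t$. Thus $\hat T_k\wedge n_1\le\tau+t$ with probability at least $1-C/L$, and (A.4) gives (4.3).

*Upper bound in (4.4).* Let $Y=\max_{n\le n_1}|S(n)-n\nabla\psi(\theta)|$. For $n\le n_1$ and $\vartheta\in\Theta^1$ we have $|Z(n,\vartheta)-nI(\theta,\vartheta)|\le CY$ and $I(\theta,\vartheta)\ge c$. Hence $\tau\wedge n_1\le N+1+CY$. Doob's inequality gives $\mathrm E[Y]\le C\sqrt L$, and (A.4) applies.

*Lower bound in (4.4).* Fix $\vartheta\in\Theta^1$. Let $x=c'\log K$, $\epsilon=e^x/(2K)$ and $H=(1-\epsilon)G+\epsilon\delta_\vartheta$. For $n\le x$, bound the Hellinger integrand by the $\chi^2$ integrand on $\{|S(n)|\le2c_1x\}$, and by $|f_{n,H}-f_{n,G}|$ elsewhere. By (2.4) and (2.6),

$$
2h_n^2(H,G)\le\epsilon^2e^{Cx}+2\epsilon e^{-x}\le2/K
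$$

for small $c'$. So $m(n,\vartheta)\ge e^x/2$ for $n\le x$.

Considering the cases $\log K\ge L/2$ and $|\log\beta|\ge L/2$, we conclude that $\log(m(n,\vartheta)/\beta)\ge cL$ for all $n\le cL$. Since $Z(\tau,\vartheta)\ge0$, Wald's identity gives $I(\theta,\vartheta)\mathrm E[\tau]\ge cL\,\mathrm P(\tau\le cL)$. Adding the inequality $\mathrm E[\tau]\ge cL\,\mathrm P(\tau>cL)$ completes the proof. ∎

## Appendix C

In this appendix we prove Lemma 5.1, taking $k=1$. For $n\le2n_1$, let

$$
\Omega_n=\{|S(n)|\le c_1(2n_1+3L)\}.
$$

By (2.4), its complement has probability at most $e^{-3L}\le K^{-3}$ under every parameter. By (2.6),

$$
f_{n,\theta'}\le Cf_{n,\theta''}\ \text{ on }\Omega_n\quad\text{whenever }|\theta'-\theta''|\le2/L. \tag{C.1}
$$

The first lemma inserts signals near $\vartheta$ without visibly changing the unordered data. Given $H$ with $H(U(\vartheta))>0$, let $Q=H(\,\cdot\mid U(\vartheta))$. A *label* is either a point of $\Theta$ or the symbol $Q$. Each stream with label $Q$ receives an independent parameter drawn from $Q$.

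**Lemma C.1.** *Let $n\le2n_1$, $Kh_{n+1}^2(H,G)\le1$ and $0<\epsilon\le1/12$. There are independent random labels $a_2,\dots,a_K$ with the following properties.*

*(i) $\sum_j\mathrm P(a_j=Q)=\epsilon(K-1)H(U(\vartheta))$ and $\sum_j\mathrm P(a_j\ne\theta_j)\le\epsilon K$.*

*(ii) Consider the unordered collection of the paths of streams $2,\dots,K$ up to time $n$. Its laws under $(a_j)$ and under $(\theta_j)$ differ by at most $CL^{3p+2}\epsilon$ in total variation.*

*Proof.* Indices range over $\{2,\dots,K\}$, and $\zeta[\phi]$ denotes the integral of $\phi$ against a measure $\zeta$. Let $P_a$ be the law of the first $n$ observations under label $a$, and let $P_j=P_{\theta_j}$. Put

$$
f=(K-1)f_{n,G},\qquad g=(K-1)f_{n,H},\qquad\pi_j=f_{n,\theta_j}/f .
$$

Then $\sum_j\pi_j=1$, and (A.1) applies to $f$ and $g$. Let $\rho$ be the measure on labels that equals $(K-1)H$ off $U(\vartheta)$ and gives the remaining mass $(K-1)H(U(\vartheta))$ to $Q$. Thus $\int P_a\,\rho(da)$ has density $g$.

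Give stream $j$ a new label according to the measure $\epsilon P_a[\pi_j]\,\rho(da)$, and let it keep $\theta_j$ with the remaining probability. By (A.1), this measure has mass $\epsilon\int g\pi_j\le6\epsilon\le1/2$. Summing over $j$ gives (i). Stream $j$ now has law $P_j^\epsilon$, where

$$
P_j^t=P_j+t\xi_j,\qquad\xi_j=\int P_a[\pi_j]\,(P_a-P_j)\,\rho(da).
$$

For $0\le t\le\epsilon$, $P_j^t$ is a probability measure that dominates $P_j/2$. We shall bound the derivative in $t$ of the law of the unordered collection.

Partition the indices into $M\le CL^p$ nonempty *groups*, within which the parameters differ by at most $1/L$. Let $s_j$ be the size of the group of $j$. For a finite signed measure $\zeta$, define the seminorm

$$
|\zeta|_*=\sup_{\phi\in\Phi}\zeta[\phi],\qquad\Phi=\{\phi:\ |\phi|\le1,\ \operatorname{Var}_{P_j}\phi\le1/s_j\ \ \forall j\}.
$$

*Step 1: smoothing by the other streams.* Let $*$ denote the product of measures followed by forgetting the order of the points. This operation is commutative, and the total variation norm satisfies $\|\zeta*\zeta'\|\le\|\zeta\|\|\zeta'\|$. Let $\Pi_{jj'}$ be the $*$-product of $P_i^t$ over $i\notin\{j,j'\}$, where $j=j'$ is allowed. We claim that

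$$
\|\zeta*\Pi_{jj'}\|\le C|\zeta|_*,\qquad\|\zeta*\zeta'*\Pi_{jj'}\|\le C|\zeta|_*|\zeta'|_* . \tag{C.2}
$$

As is customary when bounding second differences of a sum of independent terms, we split the factors of $\Pi_{jj'}$ into two parts. Each part contains at least $(s-3)/2$ members of every group of size $s$. It suffices to show that $\|\zeta*\Pi\|\le C|\zeta|_*$, where $\Pi$ is the product over either part.

For $|F|\le1$ we have $(\zeta*\Pi)[F]=\zeta[\phi]$, with $\phi(y)=(\delta_y*\Pi)[F]$. Fix $i$ and let $\bar P=P_i(\cdot\mid\Omega_n)$. By (C.1), each factor from the group of $i$ dominates $\bar P/C$. So $\Pi$ is a mixture of probability measures of the form $\bar P^{*r}*\Pi'$, where $r$ is binomial with mean at least $(s_i-3)/C$.

Consider one such component, with $y$ drawn from $\bar P$. Then $F$ depends symmetrically on $r+1$ independent draws from $\bar P$. Its centered conditional expectations given the individual draws are orthogonal projections, so each has variance at most $1/(r+1)$. Convexity of the variance and Lemma A.1(b) give $\operatorname{Var}_{\bar P}\phi\le C/s_i$. Hence

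$$
\operatorname{Var}_{P_i}\phi\le\operatorname{Var}_{\bar P}\phi+4K^{-3}\le C/s_i .
$$

Thus $\phi/C\in\Phi$, which proves (C.2).

*Step 2: comparison of variances.* Let

$$
V(w)=\sum_j\operatorname{Var}_{P_j}w,\qquad V'(w)=\int\operatorname{Var}_{P_a}w\;\rho(da).
$$

We claim that

$$
V'(w)\le CL\,(1+V(w))\quad\text{for }|w|\le1. \tag{C.3}
$$

Let $X$ consist of the first $n$ observations of a stream. Let $X^{(i)}$ be $X$ with its $i$-th entry replaced by observation $n+1$, and put

$$
\Gamma=\frac12\sum_{i\le n}\big(w(X)-w(X^{(i)})\big)^2\le2n .
$$

For every parameter $\theta'$,

$$
\operatorname{Var}_{\theta'}w\le\mathrm E_{\theta'}[\Gamma]\le n\operatorname{Var}_{\theta'}w .
$$

The first bound is the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). The second holds because each of the $n$ terms has the same mean as a conditional variance of $w$.

Since $\Gamma$ is a function of $n+1$ observations, we may apply (A.1) at time $n+1$. This yields

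$$
(K-1)\int\operatorname{Var}_{\theta'}w\;H(d\theta')\le2nV(w)+8n .
$$

For the label $Q$, (C.1) gives $\operatorname{Var}_{P_Q}w\le C\operatorname{Var}_{\theta'}w+4K^{-3}$ for every $\theta'\in U(\vartheta)$. Since $n\le CL$, (C.3) follows.

*Step 3: size of the perturbations.* For index sets $A,A'$, put

$$
\pi_A=\sum_{j\in A}\pi_j,\qquad\xi_A=\sum_{j\in A}\xi_j,\qquad\omega(A,A')=\int f\pi_A\pi_{A'} .
$$

Let $\phi\in\Phi$, so that $V(\phi)\le M$. The function $w=\sum_{j\in A}\pi_j(\phi-P_j[\phi])$ satisfies $\int fw=0$. Expanding the definition of $\xi_A$ therefore gives

$$
\xi_A[\phi]=\int(g-f)w-\int\operatorname{Cov}_{P_a}(\pi_A,\phi)\,\rho(da). \tag{C.4}
$$

We have $|w|\le2$, and $\int fw^2\le V(\phi)$ by Jensen's inequality. By (A.1), the first term is at most $C\sqrt M$ in absolute value. The second is at most $(V'(\pi_A)V'(\phi))^{1/2}$ in absolute value, and

$$
V(\pi_A)\le\sum_{j\in A}P_j[1-\pi_A]+\sum_{j\notin A}P_j[\pi_A]=2\omega(A,A^c).
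$$

Hence, by (C.3),

$$
|\xi_A|_*\le CL\sqrt{M(1+\omega(A,A^c))}. \tag{C.5}
$$

For a single index we need a sharper bound. By (C.1), $\pi_j\le C/s_j$ on $\Omega_n$. Also $\int(f+g)\pi_j\le7$ and $\int_{\Omega_n^c}(f+g)\le2K^{-2}$. So $\int(f+g)\pi_j^2\le C/s_j$. Using $|w|\le2\pi_j$ and $V'(\pi_j)\le\int g\pi_j^2$ in (C.4), we obtain

$$
|\xi_j|_*\le CL\sqrt{M/s_j}. \tag{C.6}
$$

If $i$ and $j$ belong to the same group, then (C.1) gives $P_i[(\phi-P_j[\phi])^2]\le C/s_j$. Together with (C.6), this yields

$$
|P_i^t-P_j^t|_*\le CL\sqrt{M/s_j}. \tag{C.7}
$$

Now let $j$ and $j'$ belong to different groups $A$ and $A'$. Summing the same inequality over $i\in A$ gives $\int f\pi_A(\phi-P_j[\phi])^2\le C$, and likewise for $A'$ and $j'$. Consequently, $\omega(A,A')(P_j[\phi]-P_{j'}[\phi])^2\le C$. Since $|\phi|\le1$ and $\omega(A,A')\le s_j\wedge s_{j'}$, it follows with (C.6) that

$$
|P_j^t-P_{j'}^t|_*\le CL\sqrt{M/(1+\omega(A,A'))}. \tag{C.8}
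$$

*Step 4: summation by parts on a tree.* Choose a representative of each group, and attach the other members to it as leaves. Join the representatives by a maximum spanning tree for the weights $\omega$ between their groups. Root the resulting tree at a representative $j_0$. For $j\ne j_0$, let $j'$ be its parent, and let $A_j$ consist of $j$ and its descendants.

Since $\Pi_{jj}-\Pi_{j'j'}=(P_{j'}^t-P_j^t)*\Pi_{jj'}$, we have

$$
\begin{aligned}
\frac d{dt}\big(P_2^t*\cdots*P_K^t\big)&=\sum_j\xi_j*\Pi_{jj}\\
&=\xi_{\{2,\dots,K\}}*\Pi_{j_0j_0}+\sum_{j\ne j_0}\xi_{A_j}*(P_{j'}^t-P_j^t)*\Pi_{jj'} .
\end{aligned}
$$

We bound the norm of each term by (C.2).

- The first term contributes at most $CL\sqrt M$, by (C.5).
- An index $j$ that is not a representative contributes at most $CL^2M/s_j$, by (C.6) and (C.7). These contributions sum to at most $CL^2M^2$.
- For a representative $j$, the edge to $j'$ has the largest weight among the pairs of groups separated by $A_j$, because the tree is maximal. So $\omega(A_j,A_j^c)$ is at most $M^2$ times that weight. By (C.5) and (C.8), $j$ contributes at most $CL^2M^2$.

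The derivative thus has norm at most $CL^2M^3\le CL^{3p+2}$. Integrating over $[0,\epsilon]$ proves (ii). ∎

The second lemma shows that a procedure that declares stream 1 a noise too early would also miss one of the inserted signals.

**Lemma C.2.** *Let $(\mathbf T,\mathbf D)\in\Delta(\alpha,\beta)$ be symmetric, $n\le2n_1$ and $\vartheta\in\Theta^1$. Set $x=(5p+6)\log L$ and $y=\log(m(n+1,\vartheta)/\beta)-x$. Let $E$ be the set of paths in $\Omega_n$ with $Z(n,\vartheta)\le y$. Then the event $B=\{T_1\le n,\ D_1=0,\ X_1\in E\}$ satisfies*

$$
\mathrm P_{\boldsymbol\theta}(B)\le\sqrt{2\beta}+CL^{-p-2}.
$$

*Proof.* Write $m=m(n+1,\vartheta)$ and $\epsilon=L^{-4p-4}/12$. If $m>1$, choose $H$ feasible in (4.1) at time $n+1$ with $KH(U(\vartheta))\ge m/2$, and take the labels of Lemma C.1. If $m=1$, let $Q=\delta_\vartheta$ and keep all labels unchanged. In both cases, the number $r$ of streams $j\ge2$ with label $Q$ satisfies

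$$
\mathrm E[1/(r+1)]\le4/(\epsilon m), \tag{C.9}
$$

by Lemma A.1(b).

Let $q$ be the conditional probability of $B$ given the labels, when stream 1 has parameter $\theta$. By symmetry, the conditional probability of $B$ given the data depends on streams $2,\dots,K$ only through their unordered paths up to time $n$. So Lemma C.1 gives

$$
\mathrm P_{\boldsymbol\theta}(B)\le\mathrm E[q]+CL^{-p-2}. \tag{C.10}
$$

Now fix the labels, and give stream 1 the label $Q$ as well. The $r+1$ streams with this label are signals. By (C.1), $f_{n,Q}\ge w_0f_{n,\theta}$ on $E$, where $w_0=e^{-y}/C$.

For $0<w\le w_0$, mark each of these streams independently with conditional probability $w\mathbf 1_Ef_{n,\theta}/f_{n,Q}$, evaluated at its own path. The marks are independent, and each has probability at most $w$. By symmetry and a change of measure, each of the $r+1$ streams has probability exactly $wq$ of being both marked and declared a noise by time $n$. Each such event is a type-II error. With $v=(r+1)w$, Bonferroni's second inequality gives

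$$
\beta\ge vq-v^2/2 .
$$

Choosing $v=\sqrt{2\beta}\wedge(r+1)w_0$, we get

$$
q\le\sqrt{2\beta}+\frac{\beta}{(r+1)w_0}=\sqrt{2\beta}+\frac{Cme^{-x}}{r+1}.
$$

Since $e^{-x}/\epsilon=12L^{-p-2}$, the lemma follows from (C.9) and (C.10). ∎

**Proof of Lemma 5.1.** Fix a symmetric procedure in $\Delta(\alpha,\beta)$, and let $x$ be as in Lemma C.2.

*Proof of (5.1).* Let $\eta=\beta^{1/(2p+4)}$ and $d=\lceil\eta L\rceil\le n_1$. Partition $\Theta^1$ into at most $C(L/d)^p$ cells of diameter at most $d/L$. For each multiple $n\le2n_1$ of $d$ and each cell, select a point at which $m(n+1,\cdot)$ is at least half its supremum over the cell. This gives at most $C(L/d)^{p+1}$ pairs of a time and a point.

Let $t=\lceil C'(x+d)\rceil$ with $C'$ large. Exclude the following events:

- the event $B$ of Lemma C.2, for each selected pair;
- the event $\{D_1=1\}$;
- the failure of $\Omega_n$ in stream 1, for some $n\le2n_1$;
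- the failure of (A.5).

Their total probability is at most

$$
C(L/d)^{p+1}\big(\sqrt\beta+L^{-p-2}\big)+\alpha+C/L\le C\eta+\alpha+C/L .
$$

Suppose that none of them occurs and that $T_1\le n_1$. Let $n$ be the first positive multiple of $d$ with $n\ge T_1$. Then $Z(n,\vartheta)>\log(m(n+1,\vartheta)/\beta)-x$ at every point selected for $n$. By (2.6),

$$
Z(n,\vartheta)\ge\log(m(n+1,\vartheta)/\beta)-x-Cd\quad\text{for all }\vartheta\in\Theta^1 .
$$

By (A.5) and the monotonicity of $m$, we get $\tau\le n+t\le T_1+d+t$. Therefore

$$
\mathrm E[\tau\wedge n_1]\le\mathrm E[T_1]+d+t+n_1(C\eta+\alpha+C/L),
$$

and (A.4) gives (5.1).

*Proof of (5.2).* Let $n=N-2-\lceil C'\sqrt{L\log L}\rceil$. We may assume that $n\ge1$, since otherwise the bound is trivial. By the definition of $N$, some $\vartheta\in\Theta^1$ satisfies

$$
(N-1)I(\theta,\vartheta)<\log(m(N-1,\vartheta)/\beta)\le\log(m(n+1,\vartheta)/\beta).
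$$

By Bernstein's inequality, $Z(n,\vartheta)\le nI(\theta,\vartheta)+C\sqrt{L\log L}$ with probability at least $1-1/L$. So, for large $C'$, the set $E$ of Lemma C.2 has probability at least $1-C/L$. That lemma then gives

$$
\mathrm P_{\boldsymbol\theta}(T_1\le n)\le\alpha+\sqrt{2\beta}+C/L,
$$

which implies (5.2). ∎

## Appendix D

**Proof of Theorem 5.3.** The upper bounds of Proposition 4.2 hold for $\tilde\chi$ with $m\equiv K$, by the same proof. Hence $\mathcal L'(\theta)\le L/J+C\sqrt L$.

Conversely, suppose that the common test has type-II error probability $\beta'$ at some $\vartheta\in\Theta^*$. Applying (2.1) with all parameters equal to $\vartheta$ gives $(1-\beta')^K\ge1-\beta$, so $\beta'\le2\beta/K$. Wald's identity and the data processing inequality then give

$$
J\,\mathrm E_\theta[T_k]\ge(1-\alpha)\log\frac K{2\beta}-\log2 .
$$

Thus $\mathcal L'(\theta)\sim L/J$. By Theorem 5.2,

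$$
\mathcal L_k(\boldsymbol\theta)/\mathcal L'(\theta)=NJ/L+o(1),\qquad\text{where }N\le\lceil L/J\rceil . \tag{D.1}
$$

Suppose first that $K_\delta=K^{1-o(1)}$ for every $\delta$. For small $\delta$, some $\vartheta\in\Theta^1$ within $\delta$ of $\Theta^*$ has at least $K_\delta/(CL^p)$ parameters in $U(\vartheta)$. Taking $H=G$ in (4.1) gives $m(n,\vartheta)\ge K^{1-o(1)}$ for all $n$. Hence $N\ge(1-o(1))L/(J+C\delta)$, and the ratio tends to 1.

Otherwise, for some $\delta>0$ we have $K_\delta\le K^{1-\delta}$ along a subsequence. Since $\nabla\psi$ is continuous and injective, there is $\delta'>0$ such that parameters at distance at least $\delta/2$ have means at distance at least $2\delta'$.

Let $\vartheta\in\Theta^1$ be within $\delta/2$ of $\Theta^*$, and let $n\ge L/(2J)$. For large $K$, the event $\{|S(n)/n-\nabla\psi(\vartheta)|\le\delta'\}$ has probability at least $1/2$ under every point of $U(\vartheta)$. Under $f_{n,G}$, it has probability at most $2K^{-\delta}+Ce^{-cn}$. So (A.1) gives

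$$
m(n,\vartheta)\le C\big(1+K^{1-\delta}+Ke^{-cn}\big).
$$

Since $L=O(\log K)$, this means that $\log(m(n,\vartheta)/\beta)\le(1-c)L$. For all other $\vartheta\in\Theta^1$, we have $I(\theta,\vartheta)\ge J+c$. Here the constants may also depend on $\theta$, $\delta$ and the sequence. It follows that $\limsup NJ/L<1$ along the subsequence. ∎

**Proof of Proposition 5.1.** Here $J=(\mu-\theta)^2/2$ and $L\sim\log K$. By (D.1), it suffices to evaluate $N$.

*(i)* Let $d=\mu-\theta_0\le2$ and $n_0=\lfloor\log K/(2J+d^2)\rfloor$. We show that $N\sim n_0$.

For $H=(1-\epsilon)G+\epsilon\delta_\mu$, we have

$$
h_n^2(H,G)\le\epsilon^2\int f_{n,\mu}^2/f_{n,G}\le C\epsilon^2e^{nd^2}.
$$

So $m(n,\mu)\ge c\sqrt K\,e^{-nd^2/2}$, which gives $N\ge n_0-C$. In this part, constants may depend on the finite set and on the frequency of $\theta_0$.

For the upper bound, take $n=n_0$. Then $Ke^{-2nd^2}\ge1$, because $2J\ge d^2$. As functions of the sample mean $z$, define

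$$
\sigma(z)=\big(1+e^{-nd(z-\mu-d)}\big)^{-1},\qquad\phi(z)=e^{-z^2}\sigma(z).
$$

Gaussian integration by parts shows that the operator $\phi\mapsto(z-a)\phi-\phi'/n$ multiplies $\mathrm E_\vartheta[\phi]$ by $\vartheta-a$. Apply it twice for each element $a$ of the finite set, and call the result $w$. Since $|\sigma^{(i)}|\le C_in^i\sigma$, we have $|w|\le C\sigma$. Moreover,

$$
\mathrm E_\vartheta[w]=\mathrm E_\vartheta[\phi]\prod_a(\vartheta-a)^2 .
$$

This expression is nonnegative everywhere and vanishes on the finite set. On $\Theta^1$ it is at least

$$
c\,\mathrm P_\vartheta(\mu+d\le z\le4)\ge cn^{-1/2}e^{-nd^2/2}.
$$

For $a\le\theta_0$, we also have $\mathrm E_a[\sigma^2]\le\mathrm E_{\theta_0}[e^{2nd(z-\mu-d)}]=e^{-2nd^2}$. The exceptional streams contribute at most $K^{o(1)}$ to each of $K\int f_{n,G}w$ and $K\int f_{n,G}w^2$. Hence, for $H$ feasible in (4.1), (A.1) yields

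$$
cn^{-1/2}e^{-nd^2/2}\,KH(\Theta^1)\le K\int f_{n,H}\,w\le K^{1/2+o(1)}e^{-nd^2}.
$$

So, uniformly in $\vartheta\in\Theta^1$,

$$
\log m(n_0,\vartheta)\le\tfrac12\log K-\tfrac12n_0d^2+o(\log K)=n_0J+o(\log K).
$$

As $m$ is non-increasing in $n$, we conclude that $N\le n_0+o(\log K)$.

*(ii)* We use moment matching, as in Cai and Low (2011) and, for sparsity testing, Carpentier and Verzelen (2019). Eventually $N\le10\log K$, so consider $n\le10\log K$. Let $D=\lceil74\log K\rceil\ge e^2n$, and let $G_0$ be the uniform distribution on $[-1,0]$. With $\mathsf p_i$ the Legendre polynomials, set

$$
w(t)=\sum_{i=0}^D(2i+1)\,\mathsf p_i(2t+1)\,\mathsf p_i(2\mu+1).
$$

Then $\int t^iw(t)\,G_0(dt)=\mu^i$ for $0\le i\le D$. We have $|\mathsf p_i|\le1$ on $[-1,1]$, and $\mathsf p_i(z)\le(z+\sqrt{z^2-1})^i$ for $z\ge1$. Therefore, on $[-1,0]$,

$$
|w|\le1/\epsilon,\qquad\text{where }1/\epsilon:=(D+1)^2e^{2D\sqrt\mu}.
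$$

So $H=(1-\epsilon w)G_0+\epsilon\delta_\mu$ is a probability measure with the same first $D$ moments as $G_0$. The Hermite expansion gives

$$
\Big(\int|f_{n,H}-f_{n,G_0}|\Big)^2\le\int\frac{(f_{n,H}-f_{n,G_0})^2}{f_{n,0}}\le4\sum_{i>D}\frac{n^i}{i!}\le4e^{-D}.
$$

Hence $h_n^2(H,G_0)\le1/K$. By joint convexity, $h_n^2(G_0,G)\le n/(K-1)^2\le1/K$ for large $K$. Lemma A.1(c) now gives

$$
m(n,\mu)\ge K\epsilon/4=K^{1-148\sqrt\mu-o(1)}.
$$

Since $NJ\ge\log m(N,\mu)$, the claim follows. ∎

## Appendix E

**Proof of Proposition 6.1.** Appendix C uses the constraints (2.1) only at $\boldsymbol\theta$ and at the relabeled vectors in Lemma C.2. By Lemma C.1(i) and Markov's inequality, fewer than $K/L$ of the streams $2,\dots,K$ change label, except with probability $\epsilon L\le L^{-p-2}$. Counting stream 1, the number of signals then changes by at most $\lceil K/L\rceil$, so it stays in $[l,u]$. On the exceptional event, use $q\le1$. Thus Lemma C.2, and with it Lemma 5.1, continues to hold. ∎

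**Proof of Theorem 6.1.** Appendix A and the proofs of Proposition 4.1 and (4.3) use only (2.3)–(2.6), and they allow the other parameters to be independent with law $G$. The proof of (5.1) uses independence over time only through Lemma C.1, for which we now give a substitute.

Independently for each $j\ge2$, draw a label from $G$ with probability $1-\epsilon$, and from $H$ with probability $\epsilon$. Replace any draw from $H$ that falls in $U(\vartheta)$ by the label $Q$. The expected number of labels $Q$ is again $\epsilon(K-1)H(U(\vartheta))$, so (C.9) holds.

The streams $j\ge2$ are now i.i.d. with mixing distribution $G_\epsilon=(1-\epsilon)G+\epsilon H$, and $Kh_n^2(G_\epsilon,G)\le\epsilon$ by convexity. Squared Hellinger distance is subadditive over products, and total variation is at most $\sqrt2$ times Hellinger distance. So the joint law of these streams up to time $n$ changes by at most $\sqrt{2\epsilon}\le L^{-p-2}$. This gives (C.10), and the rest of the proof is unchanged. ∎
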